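\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\bN}{\mathbf N}
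\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\rd}{\operatorname{rd}}

\begin{document}

\title{Deep neural networks with polynomial activation and the curse of dimensionality for semilinear heat equations in the $L^p$-sense: a sharp threshold in the moments of the measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ackermann, Jentzen, Kruse, Kuckuck, and Padgett proved that deep neural networks with ReLU, leaky ReLU, or softplus activation approximate solutions of semilinear heat equations with Lipschitz nonlinearities without the curse of dimensionality (COD) in $L^p(\nu_d)$, provided that the initial values can be approximated without the COD. They need only one polynomial moment bound for the measures $\nu_d$. They also prove an identity lemma for the power activation $x\mapsto x^\gamma$, but for this activation their main theorem covers only affine nonlinearities. We determine how far their result extends to polynomial activations of degree at least two. Consider all measures on $\R^d$ whose $k$-th moments satisfy $(\int\|x\|^k\,\nu_d(\mathrm dx))^{1/k}\le\kappa d^\kappa k(\ln(ek))^\theta$ for every $k$. If $\theta<1$, then polynomially growing solutions can be approximated at the terminal time with accuracy $\eps$ by networks whose size is polynomial in $d$, $p$, and $1/\eps$, provided that the initial values can be approximated in the same sense for all such measures. If $\theta\ge1$, this fails for the nonlinearity $\sin$, a linear initial value, a suitable such measure, and a fixed accuracy. For $\theta=1$ the depth must then grow exponentially in $d$, although the networks are dense in $L^p(\nu_d)$. For $\theta>1$ no network reaches this accuracy when $d$ is large. More generally, for moment bounds of order $k\ell(k)$ with non-decreasing $\ell$, the COD is overcome for all measures obeying the bound if and only if the Carleman sums $\sum_{k\le n}1/(k\ell(k))$ grow at least like a positive power of $\ln n$.
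\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A family of functions on $\R^d$, $d\in\N=\{1,2,\dots\}$, is said to be approximable by artificial neural networks (ANNs) without the curse of dimensionality (COD) if accuracy $\eps$ can be reached with a number of parameters that is polynomial in $d$ and $1/\eps$. Such results are now known for the solutions of many partial differential equations (PDEs). We refer, for example, to \cite{GHJW,JSW} for linear Kolmogorov PDEs, to Hutzenthaler et al.\ \cite{HJKN} for semilinear heat equations, and to Cioica-Licht et al.\ \cite{CHW} for semilinear Kolmogorov PDEs. The last two articles concern the rectified linear unit (ReLU) activation and errors in $L^2$.

Ackermann et al.\ \cite{AJKKP} extended \cite{HJKN} to errors in $L^p$ for every $p\in(0,\infty)$ and to the leaky ReLU and softplus activations. In their result the error may be measured with respect to any probability measures $\nu_d$ for which one sufficiently high moment grows polynomially in $d$ (see \cite[Section~4.3]{AJKKP}). Later work treats space-time errors \cite{AJKP}, non-constant coefficients \cite{NN}, residual networks \cite{MS}, and finite expressions over dictionaries that contain the ReLU \cite{LY}. For lower bounds on networks of small depth we refer, for instance, to \cite{GIJK,GGJ}.

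The general theorem \cite[Theorem~4.1]{AJKKP} makes two demands on the activation. A shallow ANN has to represent the identity, and ANNs with a common Lipschitz constant have to approximate the nonlinearity. In \cite[Lemma~3.6]{AJKKP} the first demand is verified for the power activation $x\mapsto x^\gamma$, $\gamma\ge2$. The second demand fails for this activation unless the nonlinearity is affine, because a Lipschitz continuous polynomial is affine. This leaves open whether the conclusion of \cite{AJKKP} holds for power activations. To the best of our knowledge, the subsequent literature does not answer this question.

We show that the answer depends on the tails of $\nu_d$, and we locate the threshold. The threshold differs from Carleman's condition, which guarantees density of the polynomials. There is a range of moment bounds in which the ANNs converge in every fixed dimension but can need exponential depth. The following theorem is a special case of our results. The characterization for general moment bounds is Theorem~\ref{thm:main} in Section~\ref{sec:general}.

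\begin{theorem}\label{thm:intro}
Let $T\in(0,\infty)$, $\theta\in[0,\infty)$, and let $a\colon\R\to\R$ be a polynomial of degree at least two. For $x\in\R^d$ let $\|x\|=\max_i|x_i|$. For $d\in\N$ let $\bN_d$ be the set of all
\begin{equation*}
\textstyle\Phi=((W_1,B_1),\dots,(W_L,B_L))\in\prod_{k=1}^L(\R^{l_k\times l_{k-1}}\times\R^{l_k})
\end{equation*}
with $L,l_0,\dots,l_L\in\N$, $l_0=d$, and $l_L=1$. For such $\Phi$ let
\begin{equation}\label{eq:ann}
\textstyle\cL(\Phi)=L,\qquad\cP(\Phi)=\sum_{k=1}^Ll_k(l_{k-1}+1),\qquad(\cR_a(\Phi))(v_0)=W_Lv_{L-1}+B_L,
\end{equation}
where $v_k=a(W_kv_{k-1}+B_k)$ componentwise for $1\le k<L$. Let $\cM$ be the set of all sequences $(\nu_d)_{d\in\N}$ of Borel probability measures on $\R^d$ for which there exists $\kappa\in(0,\infty)$ such that for all $d,k\in\N$ it holds that
\begin{equation}\label{eq:intromoments}
\textstyle\bigl[\int_{\R^d}\|x\|^k\,\nu_d(\mathrm dx)\bigr]^{1/k}\le\kappa d^\kappa\,k\,(\ln(ek))^\theta .
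\end{equation}
Then the following holds.
\begin{enumerate}
\item\label{it:up} Assume $\theta<1$. Let $(\nu_d)_{d\in\N}\in\cM$, $\kappa\in(0,\infty)$, let $f\colon\R\to\R$ be Lipschitz continuous, and let $u_d\in C^{1,2}([0,T]\times\R^d,\R)$, $d\in\N$, satisfy for all $t\in[0,T]$, $x\in\R^d$ that
\begin{equation}\label{eq:pde}
\tfrac{\partial}{\partial t}u_d(t,x)=\Delta_xu_d(t,x)+f(u_d(t,x))\quad\text{and}\quad|u_d(t,x)|\le\kappa d^\kappa(1+\|x\|)^\kappa .
\end{equation}
Assume that for all $d\in\N$, $R\in[1,\infty)$, $\eps\in(0,1]$ there exists $\mathbf G\in\bN_d$ with
\begin{equation}\label{eq:data}
\cP(\mathbf G)+\deg\cR_a(\mathbf G)\le\kappa(dR/\eps)^\kappa\quad\text{and}\quad\sup_{\|x\|\le R}|u_d(0,x)-(\cR_a(\mathbf G))(x)|\le\eps .
\end{equation}
Then there exists $c\in(0,\infty)$ such that for all $d\in\N$, $p\in[1,\infty)$, $\eps\in(0,1]$ there exists $\mathbf U\in\bN_d$ with
\begin{equation}\label{eq:conclusion}
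\cP(\mathbf U)\le c\,(dp/\eps)^c\qquad\text{and}\qquad\|u_d(T,\cdot)-\cR_a(\mathbf U)\|_{L^p(\nu_d)}\le\eps .
\end{equation}
\item\label{it:low} Let $u_d$, $d\in\N$, be the solutions of \eqref{eq:pde} with $f=\sin$ and $u_d(0,x)=d^{-1/2}(x_1+\dots+x_d)$. Then there exists $(\nu_d)_{d\in\N}\in\cM$ such that for every $p\in(0,\infty)$ there exists $c\in(0,1)$ with the following property. If $d\ge1/c$ and $\Phi\in\bN_d$ satisfies $\|u_d(T,\cdot)-\cR_a(\Phi)\|_{L^p(\nu_d)}\le c$, then $\theta\le1$ and
\begin{equation}\label{eq:depth}
\cP(\Phi)\ge\cL(\Phi)\ge\begin{cases}c\,d^{1/(1-\theta)}&\colon\theta<1,\\ \exp(cd)&\colon\theta=1.\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

We derive Theorem~\ref{thm:intro} in Section~\ref{sec:specific}. Let us explain its hypotheses and conclusions.

The numbers $\cL(\Phi)$ and $\cP(\Phi)$ are the depth and the number of parameters of the ANN $\Phi$, and the polynomial $\cR_a(\Phi)$ is its realization. As in \cite{AJKKP}, the size of the weights is not restricted. The parameter $\theta$ controls the tails of $\nu_d$. The value $\theta=0$ already covers the uniform distribution on $[0,1]^d$, the standard Gaussian distribution, and the product of $d$ Laplace distributions.

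Condition \eqref{eq:data} is the assumption on the initial values. It follows from the assumption of \cite[Theorem~1.1]{AJKKP}, read with the activation $a$. It also holds for initial values that are approximable by ReLU, leaky ReLU, or softplus ANNs of bounded depth with polynomially many and polynomially bounded weights (see Lemma~\ref{lem:examples}). The bound on the degree in \eqref{eq:data} is no loss of generality. For $\theta<1$, condition \eqref{eq:data} holds for some $\kappa$ if and only if the conclusion \eqref{eq:conclusion} holds at time $0$ for every sequence in $\cM$ (see Theorem~\ref{thm:main}). Item~\ref{it:up} thus says that the semilinear heat flow preserves approximability without the COD. The case $p<1$ follows from the case $p=1$.

Item~\ref{it:low} shows that the restriction $\theta<1$ cannot be removed. Its initial value is exactly an ANN with $d+1$ parameters. Its measures have all moments, so that ReLU, leaky ReLU, and softplus ANNs approximate these very solutions without the COD by \cite[Section~4.3]{AJKKP}. For $\theta=1$ the measures satisfy Carleman's condition. Hence the polynomials are dense in $L^p(\nu_d)$ (see de Jeu \cite{dJ}), and every polynomial is the realization of an ANN. Nevertheless the depth has to be exponential in $d$, whatever the width. The obstruction occurs along the diagonal direction, in which we dilate the measure by $\sqrt d$, as \eqref{eq:intromoments} permits. Without this dilation the law of each coordinate is independent of $d$, and \eqref{eq:depth} holds with $\sqrt d$ in place of $d$ (see Proposition~\ref{prop:lower}). The threshold concerns the whole class $\cM$. We do not claim that every individual measure with heavier tails causes the COD, and we do not optimize the exponent in \eqref{eq:conclusion}.

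The proof of item~\ref{it:up} starts, like those in \cite{HJKN,AJKKP}, from the multilevel Picard (MLP) approximations of \cite{EHJK,HJKNW}. Two further steps are needed. First, replacing $f$ by a polynomial at every level of the MLP recursion multiplies the degrees, and the resulting degree is too large for our purposes. We instead round all intermediate values to a grid and propagate their probability distributions through the recursion tree. This gives polynomial size and polynomial degree at once. The step combines Bernstein's probabilistic proof of the Weierstrass theorem with dynamic programming for tree evaluation (cf.\ \cite{Cook}). Second, the resulting polynomial has to be controlled outside a cube, and a polynomial ANN cannot clip its input. We pass each coordinate through a polynomial substitute for the sine. It has exponential degree, is computed by repeated squaring, and has bounded moments up to a prescribed high order.

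The \emph{degree} needed for weighted polynomial approximation is a classical subject. We refer to the survey of Lubinsky \cite{Lub}, to Bizeul \& Klartag \cite{BK} for the Laplace distribution, where the rate is only logarithmic in the degree, to Koehler \& Wu \cite{KW} for quantitative results under Carleman's condition, and to Bun \& Steinke \cite{BS} for lower bounds under heavier tails. These results do not control the size of a network that computes the polynomial. We borrow two tools from this theory (cf.\ Koosis \cite{Koosis}): products with purely imaginary zeros, and the logarithmic integral, on which the proof of item~\ref{it:low} rests.

The article has the following structure. Section~\ref{sec:calculus} relates ANNs with polynomial activation to arithmetic circuits. Section~\ref{sec:mlp} approximates PDE solutions on cubes, and Section~\ref{sec:unbounded} passes from cubes to measures on $\R^d$. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:pde} combines these results.

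\section{Artificial neural network (ANN) calculus}\label{sec:calculus}

This section fixes notation and collects standard facts. Throughout the article we use $\|\cdot\|$, $\bN_d$, $\cL$, $\cP$, and $\cR_a$ from Theorem~\ref{thm:intro}. We fix $T\in(0,\infty)$ and a real polynomial $a$ of degree $\gamma\ge2$. We write $Q_R=[-R,R]^d$, $\ln_+=\max\{\ln,0\}$, and $\|X\|_k=(\E|X|^k)^{1/k}$ for real random variables $X$. Polynomials are real unless stated otherwise. A quantity is \emph{polynomially bounded} in $y_1,\dots,y_k\ge1$ if it is at most $c(y_1\cdots y_k)^c$, where $c$ does not depend on $y_1,\dots,y_k$.

\subsection{ANNs and arithmetic circuits}

\begin{definition}[Circuit size]
Let $P$ be a polynomial on $\R^d$. We denote by $\cC(P)$ the least length of a list of polynomials which contains $P$, which begins with $x_1,\dots,x_d$, and in which every further entry is a real constant or the sum or the product of two not necessarily distinct earlier entries.
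\end{definition}

Note that $\deg P\le2^{\cC(P)}$. The next lemma is well known (cf., e.g., \cite{LSS} and \cite[Lemma~3.6]{AJKKP}).

\begin{lemma}\label{lem:circuits}
There exists $c\in(0,\infty)$, depending only on $\gamma$, such that for all $d\in\N$
\begin{enumerate}
\item every $\Phi\in\bN_d$ satisfies $\deg\cR_a(\Phi)\le\gamma^{\cL(\Phi)}$, $\cL(\Phi)\le\cP(\Phi)$, and $\cC(\cR_a(\Phi))\le c\,\cP(\Phi)$, and
\item for every polynomial $P$ on $\R^d$ there exists $\Phi\in\bN_d$ with $\cR_a(\Phi)=P$ and $\cP(\Phi)\le c\,\cC(P)^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows by evaluating the ANN neuron by neuron. For item (ii), note that the forward differences of $a$ of orders $0,\dots,\gamma$ have degrees $\gamma,\dots,0$. Hence $t$ and $t^2$ are linear combinations of $a(t),a(t+1),\dots,a(t+\gamma)$. Since $4yz=(y+z)^2-(y-z)^2$, the map which appends one entry to a list of length $i$ is realized with one hidden layer of width $(\gamma+1)(i+2)$. We compose these maps and merge consecutive affine maps. This gives at most $\cC(P)$ hidden layers of width at most $(\gamma+1)(\cC(P)+2)$.
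\end{proof}

\subsection{Classical facts about polynomials}

\begin{lemma}\label{lem:classical}
Let $D\in\N$, $K,R\in(0,\infty)$, and let $P$ be a polynomial on $\R^d$.
\begin{enumerate}
\item\label{it:strassen} For every $k\in\N$ the sum $P_{\le k}$ of the homogeneous parts of $P$ of degree at most $k$ satisfies $\cC(P_{\le k})\le ck^2\cC(P)$ with an absolute constant $c$.
\item\label{it:markov} If $\deg P\le D$ and $|P|\le K$ on $Q_R$, then $|P(x)-P(y)|\le dKD^2R^{-1}\|x-y\|$ for all $x,y\in Q_R$.
\item\label{it:cheb} If $\deg P\le D$ and $|P|\le K$ on $Q_1$, then $|P(y)|\le eK\max\{1,\|y\|\}^{2D^2}$ for all $y\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~\ref{it:strassen} is due to Strassen \cite{Str}: one computes the homogeneous parts of degree at most $k$ of every entry of the list. For the other items we use that a univariate polynomial $q$ of degree at most $D$ with $|q|\le1$ on $[-1,1]$ satisfies $|q'|\le D^2$ on $[-1,1]$ (Markov) and $|q(r)|\le(r+\sqrt{r^2-1})^D$ for $r\ge1$ (Chebyshev); see \cite[Section~5.1]{BE}. Markov's inequality, applied in each coordinate, gives item~\ref{it:markov}. If $\|y\|=e^\eta>1$, then Chebyshev's inequality for $t\mapsto P(ty/\|y\|)/K$ gives
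\[
|P(y)|\le Ke^{D\eta}\bigl(1+\sqrt{1-e^{-2\eta}}\bigr)^D\le K\exp\bigl(D\eta+D\sqrt{2\eta}\bigr)\le K\exp\bigl(D\eta+1+\tfrac12D^2\eta\bigr).
\]
This proves item~\ref{it:cheb}.
\end{proof}

\subsection{Approximation classes}

\begin{definition}[Admissible and tractable sequences]\label{def:classes}
Let $g_d\in C(\R^d,\R)$, $d\in\N$. We call the sequence $(g_d)$
\begin{enumerate}
\item \emph{moderate} if $|g_d(x)|$ is polynomially bounded in $d$ and $1+\|x\|$,
\item \emph{admissible} if it is moderate and for all $d\in\N$, $R\ge1$, $\eps\in(0,1]$ there is a polynomial $P$ with $\sup_{Q_R}|g_d-P|\le\eps$ such that $\cC(P)+\deg P$ is polynomially bounded in $d,R,1/\eps$, and
\item \emph{tractable for} a sequence $(\nu_d)$ of probability measures if for all $d,p\in\N$, $\eps\in(0,1]$ there is a polynomial $P$ with $\|g_d-P\|_{L^p(\nu_d)}\le\eps$ such that $\cC(P)$ is polynomially bounded in $d,p,1/\eps$.
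\end{enumerate}
\end{definition}

By Lemma~\ref{lem:circuits}, these notions do not change if $P$ and $\cC(P)$ are replaced by $\cR_a(\Phi)$ and $\cP(\Phi)$. In particular, for moderate initial values, admissibility means that \eqref{eq:data} holds for some $\kappa$.

\begin{definition}[Moment classes and Carleman sums]
Let $\ell\colon\N\to[1,\infty)$ be non-decreasing. We denote by $\cM_\ell$ the set of all sequences $(\nu_d)_{d\in\N}$ of Borel probability measures on $\R^d$ for which there exists $\kappa\in(0,\infty)$ such that for all $d,k\in\N$ it holds that $[\int\|x\|^k\,\nu_d(\mathrm dx)]^{1/k}\le\kappa d^\kappa k\ell(k)$. A sequence of functions is \emph{$\ell$-tractable} if it is tractable for every element of $\cM_\ell$. For $n\in\N$ we write
\[
\cS_\ell(n)=\sum_{k=1}^n\frac1{k\ell(k)} .
\]
\end{definition}

\section{ANN representations of polynomial degree for MLP approximations}\label{sec:mlp}

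The aim of this section is Theorem~\ref{thm:invariance}, which shows that the semilinear heat flow preserves admissibility.

\subsection{Polynomial approximations for Lipschitz formulas}

\begin{definition}[Formulas]
A \emph{formula} is a finite rooted tree whose nodes are inputs or gates. The inputs are leaves and carry distinct variables $y_1,\dots,y_m$. A gate $v$ has $k\in\{0,1,2\}$ children and carries a number $\lambda_v\ge1$ and a function $\varphi_v\colon\R^k\to\R$ that is $\lambda_v$-Lipschitz in each argument. (For $k=0$ this is a constant.) The value at the root defines the function $F\colon\R^m\to\R$ computed by the formula. For $N\in\N$ and $A,K\ge1$, the formula has \emph{type $(N,A,K)$} if it has at most $N$ nodes, the product of the $\lambda_v$ along every path starting at the root is at most $A$, and $|\varphi_v(0)|\le K$ for all gates $v$.
\end{definition}

\begin{lemma}\label{lem:formula}
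Let $F\colon\R^m\to\R$ be computed by a formula of type $(N,A,K)$, let $\eps\in(0,1]$, and let $B=NAK$ and $M=\lceil(NAB/\eps)^2\rceil$. Then
\begin{enumerate}
\item it holds for all $y,y'\in\R^m$ that $|F(y)-F(y')|\le NA\|y-y'\|$, and
\item there exists a polynomial $H$ with $|H|\le B$ and $|H-F|\le\eps$ on $[-K,K]^m$, with $\deg H\le NM$, and with $\cC(H)\le cNM^2$ for an absolute constant $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that non-negative numbers $\delta_v,e_v$ satisfy $\delta_v\le e_v+\lambda_v\sum_{w\text{ child of }v}\delta_w$ at every node, the last term being absent at leaves. Induction from the leaves shows for every node $v$ that
\begin{equation}\label{eq:propagation}
\textstyle\delta_v\le A\sum_we_w .
\end{equation}
This implies item (i). Now let $y\in[-K,K]^m$ and let $z_v$ be the value of the node $v$. Then \eqref{eq:propagation} with $\delta_v=|z_v|$ and $e_v=K$ shows that $|z_v|\le B$.

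Let $\Gamma=\{-B+2Bk/M\colon k=0,\dots,M\}$ and let $\rd\colon\R\to\Gamma$ round to the nearest point, with ties rounded down. For all $z\in[-B,B]$, $z'\in\R$ it holds that $|\rd(z')-z|\le|z'-z|+B/M$. We define $\Gamma$-valued random variables $Y_v$ as follows. At the inputs they are independent, and $M(Y_v+B)/(2B)$ is binomially distributed with parameters $M$ and $(z_v+B)/(2B)$. Thus $\E|Y_v-z_v|\le B/\sqrt M$. At a gate $v$ we obtain $Y_v$ by applying $\rd\circ\varphi_v$ to the variables of the children. Let $H(y)=\E[Y_{\mathrm{root}}]$. Then $|H(y)|\le B$, and \eqref{eq:propagation} with $\delta_v=\E|Y_v-z_v|$ and $e_v=B/\sqrt M$ shows that $|H(y)-F(y)|\le NAB/\sqrt M\le\eps$.

At an input, the probabilities $\P(Y_v=\xi)$, $\xi\in\Gamma$, are polynomials of degree $M$ in the corresponding variable, and $O(M)$ operations compute all of them. If a gate $v$ has two children $w,w'$, then $Y_w$ and $Y_{w'}$ depend on disjoint sets of inputs. Hence they are independent, and
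\begin{equation}\label{eq:sumproduct}
\P(Y_v=\xi)=\sum_{\eta,\eta'\in\Gamma\colon\rd(\varphi_v(\eta,\eta'))=\xi}\P(Y_w=\eta)\,\P(Y_{w'}=\eta').
\end{equation}
All these sums together cost $O(M^2)$ operations. Gates with fewer children are handled in the same way. By induction, $\P(Y_v=\xi)$ is a polynomial in $y$ whose degree is at most $M$ times the number of inputs in the subtree of $v$. Since $H=\sum_{\xi\in\Gamma}\xi\,\P(Y_{\mathrm{root}}=\xi)$, item (ii) follows.
\end{proof}

\begin{lemma}[Examples of admissible sequences]\label{lem:examples}
Let $(g_d)$ be moderate and $\kappa\in(0,\infty)$. Each of the following conditions implies that $(g_d)$ is admissible.
\begin{enumerate}
\item For all $d\in\N$, $\eps\in(0,1]$ there is $\mathbf G\in\bN_d$ with $\cP(\mathbf G)\le\kappa(d/\eps)^\kappa$ and $|g_d(x)-(\cR_a(\mathbf G))(x)|\le\eps\kappa d^\kappa(1+\|x\|)^\kappa$ for all $x\in\R^d$.
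\item There is a Lipschitz continuous $b\colon\R\to\R$ such that for all $d\in\N$, $R\ge1$, $\eps\in(0,1]$ there is $\mathbf G\in\bN_d$ with $\cL(\mathbf G)\le\kappa$ and $\sup_{Q_R}|g_d-\cR_b(\mathbf G)|\le\eps$, for which $\cP(\mathbf G)$ and the moduli of all weights and biases are at most $\kappa(dR/\eps)^\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i) the polynomials $\cR_a(\mathbf G)$ grow with an exponent that is independent of $d$ and $\eps$. Their degrees are therefore bounded, and it suffices to rescale $\eps$.

In case (ii) let $W=\max\{1,\kappa(dR/\eps)^\kappa\}$. We unfold $\mathbf G$ into a tree of additions, scalar multiplications, constants, and applications of $b$. The tree has at most $(6W)^\kappa$ nodes, and the product of the Lipschitz constants along a path is at most $(W\max\{1,\operatorname{Lip}(b)\})^\kappa$. We apply Lemma~\ref{lem:formula} with $K=\max\{R,W,|b(0)|\}$ and substitute the appropriate coordinate of $x$ for each input.
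\end{proof}

\subsection{MLP approximations as formulas}

Fix $d\in\N$, $L\in(0,\infty)$, an $L$-Lipschitz function $f$, and a solution $u=u_d$ of \eqref{eq:pde}, and let $g=u(0,\cdot)$. Let $Z$ be a standard normal vector in $\R^d$. It\^o's formula, localization, and the growth bound give the Feynman--Kac identity
\begin{equation}\label{eq:fk}
u(t,x)=\E\bigl[g(x+\sqrt{2t}\,Z)\bigr]+\int_0^t\E\bigl[f\bigl(u(s,x+\sqrt{2(t-s)}\,Z)\bigr)\bigr]\dd s .
\end{equation}
We use the MLP approximations of \cite{HJKNW} with base $16$. These are random fields $U_n$ on $[0,T]\times\R^d$, given by $U_0=0$ and, for $n\in\N$, by
\begin{equation}\label{eq:mlp}
\begin{split}
U_n(t,x)&=tf(0)+16^{-n}\sum_{k=1}^{16^n}g(x+\sqrt{2t}\,Z_{0,k})\\
&\quad+\sum_{i=1}^{n-1}t\,16^{i-n}\sum_{k=1}^{16^{n-i}}\bigl(f\circ U_i^{i,k}-f\circ\widetilde U_{i-1}^{i,k}\bigr)\bigl(tr_{i,k},\,x+\sqrt{2t(1-r_{i,k})}\,Z_{i,k}\bigr).
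\end{split}
\end{equation}
Here $Z_{i,k}$ is standard normal, $r_{i,k}$ is uniform on $[0,1]$, $U_i^{i,k}$ is a copy of $U_i$, $\widetilde U_{i-1}^{i,k}$ is a copy of $U_{i-1}$, and all these objects are independent. Item (i) of the next lemma is a variant of the error estimate in \cite{HJKNW}. We include its short proof.

\begin{lemma}\label{lem:mlp}
Let $n\in\N$.
\begin{enumerate}
\item For $x\in\R^d$ let $Y_t=x+\sqrt{2(T-t)}\,Z$ and $K_0\ge\sup_{t\in[0,T]}\|u(t,Y_t)\|_2$. Then $\|U_n(T,x)-u(T,x)\|_2\le e^{50L^2T^2}2^{-n}K_0$.
\item There are a random formula of type $(128^n,(1+LT)^n,\max\{1,T|f(0)|\})$ with a deterministic tree, computing a function $F$, and random vectors $w_1,\dots,w_m$, each with law $\mathcal N(0,2T\,\mathrm I_d)$, such that for all $x\in\R^d$ it holds that $U_n(T,x)=F(g(x+w_1),\dots,g(x+w_m))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout this proof let $Z$ be independent of all fields, and let $e_i(t)=\|U_i(t,Y_t)-u(t,Y_t)\|_2$. These functions are bounded, since $u$ grows polynomially. Adding an independent $\mathcal N(0,2(t-s)\mathrm I_d)$ vector to $Y_t$ gives the law of $Y_s$. The expectation of \eqref{eq:mlp} telescopes to the right-hand side of \eqref{eq:fk} with $U_{n-1}$ in place of $u$ under the integral. Moreover, given $Y_t$, the summands in \eqref{eq:mlp} are independent. Estimating bias and variance separately, we obtain
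\[
e_n(t)\le L\Bigl[t\int_0^te_{n-1}^2\dd s\Bigr]^{1/2}+4^{-n}K_0+\sum_{i=1}^{n-1}4^{i-n}L\Bigl[t\int_0^t(e_i+e_{i-1})^2\dd s\Bigr]^{1/2}.
\]
Let $\beta=50L^2T$ and $\eta_i=\sup_te^{-\beta t}e_i(t)$. Since $L[t\int_0^te^{2\beta s}\dd s]^{1/2}\le e^{\beta t}/10$, it follows that
\[
\eta_n\le4^{-n}K_0+\tfrac1{10}\Bigl[\eta_{n-1}+\sum_{i=1}^{n-1}4^{i-n}(\eta_i+\eta_{i-1})\Bigr].
\]
We have $\eta_0\le K_0$. If $\eta_i\le2^{-i}K_0$ for all $i<n$, then $\eta_n\le2^{-n}K_0(\frac12+\frac{2+3}{10})$. Induction proves item (i).

For item (ii) we unfold \eqref{eq:mlp}, with one input for each evaluation of $g$. The gates are additions and multiplications by numbers in $[0,1]$ (with $\lambda_v=1$), constants of modulus at most $T|f(0)|$, and maps $z\mapsto\pm t16^{i-n}f(z)$ (with $\lambda_v=1+LT$). A path meets at most $n$ gates of the last kind. The numbers $N_n$ of nodes satisfy $N_0=1$ and
\[
N_n\le1+3\cdot16^n+\sum_{i=1}^{n-1}16^{n-i}(N_i+N_{i-1}+4).
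\]
Induction gives $N_n\le(\frac12+\frac27)128^n\le128^n$. Finally, given the uniform variables, each shift $w_j$ is a sum of independent centered Gaussian vectors whose covariances add up to $2T\,\mathrm I_d$.
\end{proof}

\subsection{ANN approximations on cubes}

\begin{theorem}\label{thm:invariance}
Let $f$ be Lipschitz continuous, let $\kappa\in(0,\infty)$, and let $u_d\in C^{1,2}([0,T]\times\R^d,\R)$, $d\in\N$, satisfy \eqref{eq:pde}. If $(u_d(0,\cdot))$ is admissible, then $(u_d(T,\cdot))$ is admissible.
\end{theorem}

\begin{proof}
Throughout this proof fix $d\in\N$, $R\ge1$, $\eps\in(0,1]$, and write $u=u_d$ and $g=u(0,\cdot)$. Polynomial bounds refer to $d,R,1/\eps$. By \eqref{eq:pde} there is a polynomially bounded $K_0\ge1$ that is valid in Lemma~\ref{lem:mlp} for all $x\in Q_R$. In particular, $|u(T,\cdot)|\le K_0$ on $Q_R$. Let $n\in\N$ be minimal with $e^{50L^2T^2}2^{-n}K_0\le\eps$, and let $F,w_1,\dots,w_m$ be as in Lemma~\ref{lem:mlp}. The numbers
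\[
N=128^n,\quad A=(1+LT)^n,\quad R'=(2TdNK_0/\eps)^{1/2},\quad K=1+T|f(0)|+\sup_{Q_{R+R'}}|g|
\]
are polynomially bounded. By Chebyshev's inequality, the event $\Omega_0=\{\max_j\|w_j\|\le R'\}$ has probability at least $1-\eps/K_0$.

Admissibility provides a polynomial $G$ of polynomially bounded circuit size and degree with $|g-G|\le\eps/(NA)$ on $Q_{R+R'}$. Let $H$ be the polynomial that Lemma~\ref{lem:formula} constructs for $F$, the type $(N,A,K)$, and the accuracy $\eps$. Its coefficients are measurable, since they are determined by the finitely many rounded values in \eqref{eq:sumproduct}. Define the random polynomial
\[
P(x)=\mathbf 1_{\Omega_0}\,H\bigl(G(x+w_1),\dots,G(x+w_m)\bigr).
\]
Its circuit size and degree are at most a deterministic, polynomially bounded $D\in\N$. On $Q_R$ we have $|P|\le B=NAK$. On the event $\Omega_0$, the two items of Lemma~\ref{lem:formula} give $|P-U_n(T,\cdot)|\le2\eps$ on $Q_R$. Hence for all $x\in Q_R$ it holds that
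\begin{equation}\label{eq:mean}
|\E[P(x)]-u(T,x)|\le2\eps+\E|U_n(T,x)-u(T,x)|+K_0\,\P(\Omega_0^c)\le4\eps .
\end{equation}

Let $\overline P$ be the average of $I$ independent copies of $P$. By item~\ref{it:markov} in Lemma~\ref{lem:classical}, the function $\overline P-\E[P]$ is Lipschitz continuous on $Q_R$ with constant $2dBD^2/R$. Its supremum norm on $Q_R$ therefore exceeds its maximal modulus on a suitable fixed grid of $\lceil2dBD^2/\eps\rceil^d$ points by at most $\eps$. Hoeffding's inequality shows that
\[
\P\bigl(\sup\nolimits_{Q_R}|\overline P-\E[P]|>2\eps\bigr)\le2\lceil2dBD^2/\eps\rceil^d\exp\bigl(-I\eps^2/(2B^2)\bigr).
\]
This is less than one for a polynomially bounded $I$. By \eqref{eq:mean}, some realization of $\overline P$ is then within $6\eps$ of $u(T,\cdot)$ on $Q_R$. Its degree is at most $D$ and its circuit size is $O(ID)$.
\end{proof}

\section{ANN approximations on unbounded domains}\label{sec:unbounded}

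A polynomial that is accurate on a cube can be so large outside of it that its $L^p$-error is enormous. In this section we repair this at polynomial cost.

\subsection{A one-dimensional ANN approximation result}

The polynomial $\cE$ below is a product of $J$ Euler approximations of $e^{it/(RJ)}$. Their phases add up. Their moduli become large on different dyadic scales, so the product obeys a growth bound of the same order as a single factor.

\begin{lemma}\label{lem:sine}
Let $k\in2\N$, $\sigma,R\in[1,\infty)$, $J\in\N$ satisfy $J\ge30k\sigma$, and for $t\in\R$ let
\[
\cE(t)=\prod_{j=J+1}^{2J}\Bigl(1+\frac{it}{2^jRJ}\Bigr)^{2^j}\qquad\text{and}\qquad s(t)=\Im\cE(t).
\]
Then
\begin{enumerate}
\item $s$ is a polynomial with $\cC(s)\le cJ^2$ for an absolute constant $c$,
\item it holds for all $t\in[-R,R]$ that $|s(t)-\sin(t/R)|\le2^{1-J}$, and
\item every real random variable $X$ with $\|X\|_m\le\sigma m$ for all $m\in\{1,\dots,8^J\}$ satisfies $\E[\max\{1,|s(X)|\}^k]\le2$.
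\end{enumerate}
\end{lemma}

\begin{proof}
Throughout this proof let $\tau=1/(RJ)$. The $j$-th factor is computed by $j$ squarings of a complex number. Storing real and imaginary parts separately gives item (i).

For $|z|\le\frac12$ it holds that $|\ln(1+z)-z|\le|z|^2$. For $|t|\le R$ we hence have $\cE(t)=\exp(it/R+\zeta)$ with $|\zeta|\le\sum_{j>J}2^{-j}=2^{-J}$. This gives item (ii).

For $z>0$ it holds that $z^{-1}\ln(1+z^2)\le\min\{z,2z^{-1/2}\}$. For $t>0$ and $z_j=\tau t2^{-j}$, summing two geometric series therefore yields
\begin{equation}\label{eq:dyadic}
\ln|\cE(t)|=\frac{\tau t}2\sum_{j=J+1}^{2J}\frac{\ln(1+z_j^2)}{z_j}\le\frac{\tau t}2\Bigl(2+\frac2{1-2^{-1/2}}\Bigr)\le5\tau t .
\end{equation}
Next note that
\[
|\cE(t)|^k=\prod_{j=J+1}^{2J}(1+\tau^2t^24^{-j})^{k2^{j-1}}=1+\sum_{m\ge1}b_mt^{2m}
\]
is a polynomial with non-negative coefficients and degree at most $k2^{2J+1}\le8^J$. By \eqref{eq:dyadic} we have $b_mt^{2m}\le e^{5k\tau t}$ for all $t>0$. The choice $t=2m/(5k\tau)$ gives $b_m\le(5ek\tau/(2m))^{2m}$. Since $5ek\tau\sigma\le\frac12$, we conclude that
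\[
\E|\cE(X)|^k\le1+\sum_{m\ge1}(5ek\tau\sigma)^{2m}\le2 .
\]
The inequality $\max\{1,|s|\}\le|\cE|$ now proves item (iii).
\end{proof}

\subsection{From cubes to measures}

\begin{proposition}\label{prop:upper}
Let $\ell\colon\N\to[1,\infty)$ be non-decreasing and assume that there exists $c\in(0,\infty)$ such that for all $n\in\N$ it holds that $\cS_\ell(n)\ge c(\ln n)^c$. Then every admissible sequence is $\ell$-tractable.
\end{proposition}

\begin{proof}
\emph{Step 1: use of the assumption on $\ell$.} Let $y\ge1$, $I\in\N$ satisfy $J<y\,\ell(8^J)$ for all $J\in\{1,\dots,I\}$. Then
\[
cI^c\le\cS_\ell(8^I)\le3+\sum_{J=1}^{I-1}\frac3{\ell(8^J)}\le3+3y(1+\ln I),
\]
so $I$ is polynomially bounded in $y$. Hence for every $y\ge1$ there is $J\in\N$, polynomially bounded in $y$, with
\begin{equation}\label{eq:J}
J\ge y\,\ell(8^J).
\end{equation}
For $y=k\in\N$ this gives $\ell(k)\le\ell(8^J)\le J$. Thus $\ell(k)$ is polynomially bounded in $k$.

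\emph{Step 2: choice of the cube.} Let $(g_d)$ be admissible and $(\nu_d)\in\cM_\ell$. Fix $d,p\in\N$, $\eps\in(0,1]$, let $g=g_d$, and let $X$ have law $\nu_d$. From now on, polynomial bounds refer to $d,p,1/\eps$. Let $\kappa\in\N$, independent of $d$, be valid in the definition of $\cM_\ell$ and satisfy $|g(x)|\le\kappa d^\kappa(1+\|x\|)^\kappa$. Let $j=2p(\kappa+1)$ and
\[
\mu=1+\kappa d^\kappa j\ell(j),\qquad R=\kappa d^\kappa4^\kappa\mu^{\kappa+1}/\eps,\qquad K=\kappa d^\kappa(4R)^\kappa .
\]
These numbers are polynomially bounded. We have $|g|+1\le K$ on $Q_{2R}$. The moment bound and Markov's inequality give
\begin{equation}\label{eq:tail}
\|g(X)\|_{2p}\le\kappa d^\kappa\mu^\kappa\le K\qquad\text{and}\qquad K\,\P(X\notin Q_R)^{1/(2p)}\le K(\mu/R)^{\kappa+1}=\eps .
\end{equation}

\emph{Step 3: the approximation.} Choose a polynomial $P$ with $|g-P|\le\eps$ on $Q_{2R}$ whose circuit size and degree are at most a polynomially bounded $D\in\N$. Let $M\in\N$ be minimal with $4dKD^2(0.9)^M\le\eps$, and let $\psi$ be the Taylor polynomial of $\arcsin$ at $0$ of order $M$. The Taylor coefficients of $\arcsin$ are non-negative and sum to $\pi/2$. Hence $|\psi|\le2$ on $[-1,1]$ and $|\psi-\arcsin|\le2(0.9)^M$ on $[-0.9,0.9]$. The polynomial
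\[
\widetilde P(y)=P(R\psi(y_1),\dots,R\psi(y_d))
\]
thus has degree at most $DM$ and satisfies $|\widetilde P|\le K$ on $Q_1$.

Let $k=4p(DM)^2$. Choose $J$ according to \eqref{eq:J} with $y=30k\kappa d^\kappa$, and let $\sigma=\kappa d^\kappa\ell(8^J)$. Then $J$ is polynomially bounded, $J\ge30k\sigma$, and $\|X_i\|_m\le\sigma m$ for all $m\le8^J$ and all coordinates $X_i$. With $s$ from Lemma~\ref{lem:sine} we define
\[
P^*(x)=\widetilde P(s(x_1),\dots,s(x_d)).
\]
The circuit size of $P^*$ is polynomially bounded.

\emph{Step 4: the error.} Let $x\in Q_R$. Since $\sin1<0.85$ and $J\ge60$, item (ii) in Lemma~\ref{lem:sine} shows that $\sin(x_i/R)$ and $s(x_i)$ lie in $[-0.9,0.9]$. On this interval $\arcsin$ is $3$-Lipschitz. As $J\ge M$, we get
\[
|R\psi(s(x_i))-x_i|\le R\bigl(2(0.9)^M+6\cdot2^{-J}\bigr)\le8R(0.9)^M .
\]
Item~\ref{it:markov} in Lemma~\ref{lem:classical}, applied on $Q_{2R}$, gives $|P^*(x)-P(x)|\le4dKD^2(0.9)^M\le\eps$. Hence $|P^*-g|\le2\eps$ on $Q_R$.

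Next, item~\ref{it:cheb} in Lemma~\ref{lem:classical} and item (iii) in Lemma~\ref{lem:sine} show that
\[
\E|P^*(X)|^{2p}\le(eK)^{2p}\sum_{i=1}^d\E\bigl[\max\{1,|s(X_i)|\}^k\bigr]\le2d(eK)^{2p}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:tail} now yield
\[
\|g-P^*\|_{L^p(\nu_d)}\le2\eps+\bigl(\|g(X)\|_{2p}+\|P^*(X)\|_{2p}\bigr)\P(X\notin Q_R)^{1/(2p)}\le9d\eps .
\]
Replacing $\eps$ by $\eps/(9d)$ completes the proof.
\end{proof}

\section{Lower bounds for ANN approximations}\label{sec:lower}

In this section we show that both hypotheses of Proposition~\ref{prop:upper} are needed. Section~\ref{sec:depth} concerns the growth of the Carleman sums, and Section~\ref{sec:degree} concerns admissibility. We fix a non-decreasing $\ell\colon\N\to[1,\infty)$ and note that $\cS_\ell(n)\ge1/\ell(1)$ for all $n\in\N$.

\subsection{Logarithmic integrals of polynomials}

For a complex polynomial $q\ne0$ on $\C$, $x\in\R$, and $h>0$ we write
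\[
\cI(q;x,h)=\frac1\pi\int_\R\frac{h\ln|q(t)|}{h^2+(t-x)^2}\dd t .
\]

\begin{lemma}\label{lem:poisson}
Let $q\neq0$ be a complex polynomial, $x\in\R$, and $h>0$.
\begin{enumerate}
\item It holds for all $y\in[-h,h]$ that $\ln|q(x+iy)|\le\cI(q;x,h)$.
\item If $x\in[-1,1]$, $q(x)\ne0$, and $q$ has at least $m$ zeros in $[-1,1]$, then $\frac m2\ln\frac54\le\cI(q;x,1)-\ln|q(x)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $q(t)=b\prod_k(t-z_k)$. The Poisson formula for the half-plane gives
\[
\cI(q;x,h)=\ln|b|+\tfrac12\sum_k\ln\bigl((x-\Re z_k)^2+(h+|\Im z_k|)^2\bigr).
\]
The $k$-th term is at least $\ln|x+iy-z_k|$, which proves item (i). If $h=1$ and $x,z_k\in[-1,1]$, then it exceeds $\ln|x-z_k|$ by $\frac12\ln(1+(x-z_k)^{-2})\ge\frac12\ln\frac54$. This proves item (ii).
\end{proof}

\begin{lemma}\label{lem:far}
Let $p,K\in(0,\infty)$. Then there exists $C\in(0,\infty)$ such that for all $n\in\N$ and all complex polynomials $q$ with $\deg q\le n$ and $\int_\R|q(t)|^pe^{-2|t|}\dd t\le K$ it holds that $\int_{|t|>n}t^{-2}\ln_+|q(t)|\dd t\le C$.
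\end{lemma}

\begin{proof}
Let $c=(6+\ln_+K)/p$. For each $j\in\{0,\dots,n\}$ there is $t_j\in[2j,2j+1]$ with $|q(t_j)|^p\le Ke^{4n+2}\le e^{cnp}$. We have $|t_i-t_j|\ge|i-j|$, and $|t-t_i|\le4|t|$ for $|t|>n$. Lagrange interpolation hence gives for $|t|>n$ that
\[
|q(t)|\le e^{cn}\sum_{j=0}^n\frac{(4|t|)^n}{j!\,(n-j)!}\le e^{cn}\Bigl(\frac{8e|t|}n\Bigr)^n .
\]
The integral is therefore at most $2(c+\ln(8e)+1)$.
\end{proof}

\begin{lemma}\label{lem:density}
Let $V(t)=\sum_{k=1}^\infty\ln_+\bigl(|t|/(k\ell(k))\bigr)$ and let $\rho$ be the probability density on $\R$ that is proportional to $e^{-V(t)}/(1+t^2)$. Then
\begin{enumerate}
\item it holds that $\rho\ge1/(2\pi)$ on $[-1,1]$,
\item it holds for all $k\in\N$ that $\int_\R|t|^k\rho(t)\dd t\le2(k\ell(k))^k$, and
\item for all $p,K\in(0,\infty)$ there exists $C\in(0,\infty)$ such that for all $n\in\N$ and all polynomials $q$ with $\deg q\le n$ and $\int_\R|q|^p\rho\dd t\le K$ it holds that
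\[
\int_\R\frac{\ln_+|q(t)|}{1+t^2}\dd t\le C\,\cS_\ell(n).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $V\ge0$, and $V=0$ on $[-1,1]$, the integral of $e^{-V(t)}/(1+t^2)$ lies in $[\pi/2,\pi]$. This gives $\rho\le1$ and item (i). Keeping only the first $k$ terms of $V$ shows that $|t|^ke^{-V(t)}\le(k\ell(k))^k$, which gives item (ii).

Next, $V(t)\le\sum_{k\le|t|}\ln(|t|/k)\le|t|$ and $1+t^2\le e^{|t|}$. Hence $\rho(t)\ge e^{-2|t|}/\pi$, and Lemma~\ref{lem:far} bounds the contribution of $|t|>n$ to the integral in item (iii) by a constant. For $|t|\le n$ we use
\[
p\ln_+|q|\le|q|^p\rho+\ln(1/\rho)\le|q|^p\rho+\ln\pi+\ln(1+t^2)+V(t).
\]
The first three terms contribute at most a constant. On $[-n,n]$ the summands of $V$ with $k>n$ vanish. Since $\int_0^\infty t^{-2}\ln_+(t/r)\dd t=1/r$ for $r>0$, we obtain $\int_{-n}^nV(t)(1+t^2)^{-1}\dd t\le2\cS_\ell(n)$. The constants are absorbed because $\cS_\ell(n)\ge1/\ell(1)$.
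\end{proof}

\subsection{A lower bound for the depth}\label{sec:depth}

\begin{lemma}\label{lem:oscillation}
Let $p\in(0,\infty)$, let $\rho$ be as in Lemma~\ref{lem:density}, and let $w\colon\R\to\R$ be continuous, odd, $2\pi$-periodic, and not identically zero. Then there exists $c\in(0,1)$ such that for all $\tau\ge1/c$, $y\in\R$, $n\in\N$ and all polynomials $q$ with $\deg q\le n$ and
\begin{equation}\label{eq:small}
\int_\R|q(t)-w(\tau t+y)|^p\rho(t)\dd t\le c^p
\end{equation}
it holds that $\cS_\ell(n)\ge c\tau$.
\end{lemma}

\begin{proof}
Choose $b>0$ and an interval $I\subseteq(0,\pi)$ of length $\eta>0$ on which $|w|\ge2b$. Then $w$ has opposite signs on $I$ and $-I$. We require that $c\le1/(8\pi)$ and $c^p\le b^p\eta/(4\pi^2)$.

The image of $[-1,1]$ under $t\mapsto\tau t+y$ contains at least $\tau/\pi-2$ of the periods $[(2k-1)\pi,(2k+1)\pi]$, $k\in\mathbb Z$. Call such a period \emph{bad} if $|q(t)-w(\tau t+y)|>b$ holds on the whole preimage of $2\pi k+I$ or on the whole preimage of $2\pi k-I$. By item (i) in Lemma~\ref{lem:density}, each bad period contributes at least $b^p\eta/(2\pi\tau)$ to the integral in \eqref{eq:small}. Hence at most $\tau/(2\pi)$ periods are bad, and at least $\tau/(2\pi)-2\ge\tau/(4\pi)$ periods remain. In the interior of the preimage of each remaining period, $q$ takes a value $\ge b$ and a value $\le-b$. Thus $q$ has at least $\tau/(4\pi)$ zeros in $[-1,1]$, and $|q(x)|\ge b$ for some $x\in[-1,1]$.

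By \eqref{eq:small} we have $\int|q|^p\rho\dd t\le2^p(1+\sup|w|^p)$. Moreover, $1+t^2\le3(1+(t-x)^2)$ for all $t\in\R$. Item (ii) in Lemma~\ref{lem:poisson} and item (iii) in Lemma~\ref{lem:density} therefore show that
\[
\frac\tau{8\pi}\ln\frac54\le\frac3\pi\int_\R\frac{\ln_+|q(t)|}{1+t^2}\dd t+|\ln b|\le C\,\cS_\ell(n),
\]
where $C$ depends only on $p$, $w$, and $\ell$. Decreasing $c$ if necessary proves the claim.
\end{proof}

\begin{setting}\label{set:example}
Let $w\colon[0,T]\times\R\to\R$ be the unique smooth solution, $2\pi$-periodic in $y$, of
\[
\partial_tw=\partial_y^2w+\sin(y+w),\qquad w(0,\cdot)=0 .
\]
For $d\in\N$, $x\in\R^d$ let $\bar x=d^{-1/2}(x_1+\dots+x_d)$ and $u_d^{\sin}(t,x)=\bar x+w(t,\bar x)$. Let $\xi$ have the density $\rho$ from Lemma~\ref{lem:density}, let $Y$ be independent of $\xi$ and uniformly distributed on $[0,1]^d$, and for $\sigma\ge1$ let $\nu_{d,\sigma}$ be the law of $Y+\sigma\xi(1,\dots,1)$.
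\end{setting}

Since $|w|\le T$, the functions $u_d^{\sin}$ satisfy \eqref{eq:pde} with $f=\sin$, and $u_d^{\sin}(0,x)=\bar x$. By \eqref{eq:fk} and Gronwall's inequality they are the only such solutions. Item (ii) in Lemma~\ref{lem:density} gives $[\int\|x\|^k\,\nu_{d,\sigma}(\mathrm dx)]^{1/k}\le3\sigma k\ell(k)$. Hence $(\nu_{d,1})_{d\in\N}$ and $(\nu_{d,\sqrt d})_{d\in\N}$ belong to $\cM_\ell$.

\begin{proposition}\label{prop:lower}
Assume Setting~\ref{set:example} and let $p\in(0,\infty)$. Then there exists $c\in(0,1)$ such that for all $d\in\N$, $\sigma\ge1$ with $\sigma\sqrt d\ge1/c$ and all $\Phi\in\bN_d$ with $\|u_d^{\sin}(T,\cdot)-\cR_a(\Phi)\|_{L^p(\nu_{d,\sigma})}\le c$ it holds that
\[
\cS_\ell\bigl(\gamma^{\cL(\Phi)}\bigr)\ge c\,\sigma\sqrt d .
\]
\end{proposition}

\begin{proof}
By uniqueness, $w(t,\cdot)$ is odd. Being $2\pi$-periodic, it vanishes at $0$ and $\pi$. The function $v(t,y)=y+w(t,y)$ solves $\partial_tv=\partial_y^2v+\sin v$. Comparison with the constant solutions $0$ and $\pi$ shows that $0\le v\le\pi$ on $[0,T]\times[0,\pi]$. The function $h(t)=\int_0^\pi w(t,y)\sin y\dd y$ satisfies $h(0)=0$ and
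\[
h'(t)+h(t)=\int_0^\pi\sin(v(t,y))\sin y\dd y .
\]
The right-hand side is continuous, non-negative, and positive at $t=0$. Hence $h(T)>0$, so $w(T,\cdot)$ is not identically zero. Let $c$ be the constant of Lemma~\ref{lem:oscillation} for $w(T,\cdot)$.

Let $\tau=\sigma\sqrt d$. For $x\in[0,1]^d$ and $t\in\R$ it holds that
\[
u_d^{\sin}\bigl(T,x+\sigma t(1,\dots,1)\bigr)=\tau t+\bar x+w(T,\tau t+\bar x).
\]
By Fubini's theorem there is $x\in[0,1]^d$ for which the polynomial
\[
q(t)=(\cR_a(\Phi))\bigl(x+\sigma t(1,\dots,1)\bigr)-\tau t-\bar x
\]
satisfies \eqref{eq:small} with $w(T,\cdot)$ and $y=\bar x$. Since $\deg q\le\gamma^{\cL(\Phi)}$, Lemma~\ref{lem:oscillation} completes the proof.
\end{proof}

\subsection{Necessity of the bound on the degree}\label{sec:degree}

Let $\lambda_d(\mathrm dx)=2^{-d}\exp(-|x_1|-\dots-|x_d|)\dd x$. Since $[\int\|x\|^k\,\lambda_d(\mathrm dx)]^{1/k}\le dk$, we have $(\lambda_d)_{d\in\N}\in\cM_\ell$. The next lemma is a complex form of the Markov--Bernstein inequality for the weight $e^{-|t|}$ (cf.\ Nevai \& Totik \cite{NT}).

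\begin{lemma}\label{lem:complex}
There exists $c_0\in[1,\infty)$ such that for all $d,n\in\N$, $z\in\C^d$ and all complex polynomials $P$ on $\C^d$ with $\deg P\le n$ it holds with $\Lambda=\ln(n+2)$ that
\[
|P(z)|\le(c_0\Lambda)^d\exp\Bigl(\sum_{j=1}^d\bigl(|\Re z_j|+c_0\Lambda|\Im z_j|\bigr)\Bigr)\|P\|_{L^1(\lambda_d)} .
\]
\end{lemma}

\begin{proof}
The general case follows by applying the case $d=1$ in one variable after the other. So let $d=1$ and $P\ne0$. Translation by $x\in\R$ increases the $L^1(\lambda_1)$-norm by at most the factor $e^{|x|}$. We may therefore assume that $\Re z=0$ and, after scaling, that $\int|P(t)|e^{-|t|}\dd t=1$.

Let $h=|\Im z|+1/\Lambda$. The Poisson kernel $h/(\pi(h^2+t^2))$ is a probability density, and it is at most $\min\{\Lambda,h/t^2\}$. For $|t|\le n$ we use $\ln|P(t)|\le\ln(1+|P(t)|e^{-|t|})+|t|$ and apply Jensen's inequality to the first term. For $|t|>n$ we use Lemma~\ref{lem:far} with $p=K=1$. Item (i) in Lemma~\ref{lem:poisson} then gives, with an absolute constant $C$,
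\[
\ln|P(z)|\le\cI(P;0,h)\le\ln(1+\Lambda)+\tfrac h\pi\ln(1+n^2\Lambda^2)+Ch\le\ln(2\Lambda)+(2+C)\Lambda h .
\]
As $\Lambda h=1+\Lambda|\Im z|$, the claim follows.
\end{proof}

\begin{proposition}\label{prop:degree}
Every moderate sequence that is tractable for $(\lambda_d)_{d\in\N}$ is admissible.
\end{proposition}

\begin{proof}
Let $(g_d)$ be such a sequence and let $\kappa\in\N$ be such that the circuit sizes in the definition of tractability are at most $\kappa(dp/\eps)^\kappa$. Throughout this proof fix $d\in\N$, $R\ge1$, $\eps\in(0,1]$, and let $g=g_d$ and $p=\lceil2\kappa d^2R\rceil$. For $j\in\N$ choose a polynomial $P_j$ with $\|g-P_j\|_{L^p(\lambda_d)}\le2^{-j}$ and $\cC(P_j)\le s_j=\kappa(dp2^j)^\kappa$.

The polynomial $(P_j-P_{j+1})^p$ has degree at most $n=p2^{s_{j+1}}$, and $\ln(n+2)\le2ps_{j+1}$. Applying Lemma~\ref{lem:complex} to it at real points and taking $p$-th roots, we obtain
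\[
\sup_{Q_R}|P_j-P_{j+1}|\le(2c_0ps_{j+1})^{d/p}e^{dR/p}\,2^{1-j}\le c_12^{-j/2},
\]
where $c_1$ depends only on $\kappa$. Here we used that $dR\le p$, that $\kappa d/p\le\frac12$, and that $d^{d/p}\le p^{d/p}\le e^{d/\sqrt p}\le e$. Hence $(P_j)$ converges uniformly on $Q_R$. The limit equals $g$ almost everywhere on $Q_R$ and thus, by continuity, everywhere on $Q_R$. Let $j$ be minimal with $4c_12^{-j/2}\le\eps$ and let $P=P_j$. Then $|g-P|\le\eps$ on $Q_R$, and $\cC(P)$ is polynomially bounded in $d,R,1/\eps$.

The numbers $\Lambda=\ln(2^{\cC(P)}+2)$ and $\|P\|_{L^1(\lambda_d)}\le1+\|g\|_{L^1(\lambda_d)}$ are polynomially bounded as well. Lemma~\ref{lem:complex} shows for all $x\in Q_R$ and $\zeta\in\C$ with $|\zeta|=2$ that
\[
|P(\zeta x)|\le B:=(c_0\Lambda)^d\,e^{4c_0\Lambda dR}\bigl(1+\|g\|_{L^1(\lambda_d)}\bigr).
\]
By Cauchy's estimate, the homogeneous part of $P$ of degree $i$ has modulus at most $2^{-i}B$ on $Q_R$. The number $k=\lceil\log_2(B/\eps)\rceil$ is polynomially bounded, and $|g-P_{\le k}|\le2\eps$ on $Q_R$. Item~\ref{it:strassen} in Lemma~\ref{lem:classical} bounds the circuit size of $P_{\le k}$ and completes the proof.
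\end{proof}

\section{ANN approximations for PDEs}\label{sec:pde}

We now assemble the preceding results, first for general moment bounds and then for those in Theorem~\ref{thm:intro}.

\subsection{ANN approximation results with general moment bounds}\label{sec:general}

\begin{theorem}\label{thm:main}
Let $T\in(0,\infty)$, let $a$ be a polynomial of degree $\gamma\ge2$, and let $\ell\colon\N\to[1,\infty)$ be non-decreasing. Then the following statements are equivalent.
\begin{enumerate}
\item\label{m1} There exists $c\in(0,\infty)$ such that for all $n\in\N$ it holds that
\[
\sum_{k=1}^n\frac1{k\ell(k)}\ge c(\ln n)^c .
\]
\item\label{m2} For every Lipschitz continuous $f$, every $\kappa\in(0,\infty)$, and all $u_d\in C^{1,2}([0,T]\times\R^d,\R)$, $d\in\N$, which satisfy \eqref{eq:pde} and for which $(u_d(0,\cdot))$ is admissible, the sequence $(u_d(T,\cdot))$ is $\ell$-tractable.
\item\label{m3} For every Lipschitz continuous $f$, every $\kappa\in(0,\infty)$, and all $u_d\in C^{1,2}([0,T]\times\R^d,\R)$, $d\in\N$, which satisfy \eqref{eq:pde} and for which $(u_d(0,\cdot))$ is $\ell$-tractable, the sequence $(u_d(T,\cdot))$ is $\ell$-tractable.
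\item\label{m4} There exists $p\in(0,\infty)$ such that for all $(\nu_d)\in\cM_\ell$ and $\eps\in(0,1]$ there are $\Phi_d\in\bN_d$, $d\in\N$, with $\|u_d^{\sin}(T,\cdot)-\cR_a(\Phi_d)\|_{L^p(\nu_d)}\le\eps$ whose depth $\cL(\Phi_d)$ is polynomially bounded in $d$ (cf.\ Setting~\ref{set:example}).
\end{enumerate}
Moreover, if these statements hold, then a moderate sequence is $\ell$-tractable if and only if it is admissible.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:invariance} and Proposition~\ref{prop:upper} show that \ref{m1} implies \ref{m2}. Proposition~\ref{prop:degree} and the fact that $(\lambda_d)\in\cM_\ell$ show that \ref{m2} implies \ref{m3}. The functions $u_d^{\sin}(0,\cdot)$ are linear and hence form an $\ell$-tractable sequence. Lemma~\ref{lem:circuits} therefore shows that \ref{m3} implies \ref{m4}.

Now assume \ref{m4}. We apply it with the measures $\nu_{d,\sqrt d}$ and with $\eps$ equal to the constant $c$ of Proposition~\ref{prop:lower}. This gives $\kappa\in\N$ such that $\cS_\ell(\gamma^{\kappa d^\kappa})\ge cd$ for all $d\ge1/c$. For large $n$ let $d$ be the largest integer with $\gamma^{\kappa d^\kappa}\le n$. Then
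\[
\cS_\ell(n)\ge cd\ge\frac c2\Bigl(\frac{\ln n}{\kappa\ln\gamma}\Bigr)^{1/\kappa}.
\]
Together with $\cS_\ell(n)\ge1/\ell(1)$ this proves \ref{m1}. The final assertion follows from Propositions~\ref{prop:upper} and~\ref{prop:degree}.
\end{proof}

\subsection{ANN approximation results with specific moment bounds}\label{sec:specific}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Let $\ell(k)=(\ln(ek))^\theta$, so that $\cM=\cM_\ell$. For $n\in\N$ let
\[
\sigma_\theta(n)=\int_1^n\frac{\mathrm dx}{x(1+\ln x)^\theta}=\begin{cases}\bigl((1+\ln n)^{1-\theta}-1\bigr)/(1-\theta)&\colon\theta\ne1,\\ \ln(1+\ln n)&\colon\theta=1.\end{cases}
\]
Comparing sum and integral gives $\max\{1,\sigma_\theta(n)\}\le\cS_\ell(n)\le1+\sigma_\theta(n)$.

If $\theta<1$, then statement~\ref{m1} in Theorem~\ref{thm:main} holds. By Lemma~\ref{lem:circuits}, conditions \eqref{eq:pde} and \eqref{eq:data} make the initial values admissible. Statement~\ref{m2} in Theorem~\ref{thm:main} and Lemma~\ref{lem:circuits} then give \eqref{eq:conclusion} for $p\in\N$. For real $p\ge1$ we use $\lceil p\rceil$. This proves item~\ref{it:up}.

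For item~\ref{it:low} let $\nu_d=\nu_{d,\sqrt d}$ and let $c'$ be the constant of Proposition~\ref{prop:lower}. For $d\ge1/c'$, every ANN $\Phi$ with error at most $c'$ satisfies
\[
c'd\le1+\sigma_\theta\bigl(\gamma^{\cL(\Phi)}\bigr).
\]
For $\theta>1$ the right-hand side is at most $1+1/(\theta-1)$, so no such ANN exists for large $d$. For $\theta=1$ we get $1+\cL(\Phi)\ln\gamma\ge\exp(c'd-1)$. For $\theta<1$ we get $(1+\cL(\Phi)\ln\gamma)^{1-\theta}\ge(1-\theta)(c'd-1)$. Choosing $c\in(0,c')$ small enough yields \eqref{eq:depth} for all $d\ge1/c$.
\end{proof}

\end{document}
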